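# Self-Correction Removes a Horizon Factor in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A flawed model can support planning if it recovers from its own mistakes. Talvitie (2017) turned this idea into a performance guarantee. That guarantee requires deterministic dynamics, a blind rollout policy, a Monte Carlo planner, and a separate model for each rollout step, and it multiplies prediction error by two factors of the horizon. This paper removes the four requirements and replaces one horizon factor by the time that a good model in the class takes to repair an error. The method trains a single model so that its rollouts from a predicted state and from the true state merge. It is a reduction to online learning with linear losses and needs no knowledge of the repair time. The model-error term of the bound is sharp, including its constant. When no model in the class can repair anything, this term is still no larger than the classical one for one-step training.

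## 1 Introduction

An agent doing model-based reinforcement learning (MBRL) plans by feeding a model's predictions back into the model. One wrong prediction can therefore spoil an entire imagined future, and the agent risks such a prediction at every step. For this reason guarantees for misspecified models usually contain the horizon $1/(1-\gamma)$ twice.

The standard guarantee is due to Ross and Bagnell (2012). Suppose that rewards lie in $[0,M]$, that the best available model has one-step total variation error $\delta$, and that an exploration distribution covers a good policy with mismatch $c$. Apart from planning error and regret, their DAgger algorithm loses at most

$$\frac{2\gamma cM}{(1-\gamma)^2}\,\delta \tag{1}$$

against that policy. Vemula et al. (2023) weakened the demands on the planner and incorporated a value-aware loss (Farahmand et al., 2017). These methods train the model only on inputs that the environment produces, so nothing teaches it what to do after a mistake.

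Hallucinated training (Talvitie, 2014; see also Venkatraman et al., 2015) supplies the missing examples. The model receives its own samples as inputs and the environment's states as targets. Talvitie (2017, Theorem 10) proved that the resulting algorithm, H-DAgger-MC, loses at most

$$\frac{8cM}{1-\gamma}\sum_{t=1}^{T-1}\big(\bar\epsilon^{\,t}_{mdl}+\bar\epsilon^{\,t}_{rgt}\big)+\bar\epsilon_{mc}. \tag{2}$$

Here $T$ is the rollout depth, $\bar\epsilon^{\,t}_{mdl}$ is the best hallucinated error in the class at depth $t$, $\bar\epsilon^{\,t}_{rgt}$ is the regret at that depth, and $\bar\epsilon_{mc}$ is the error of one-ply Monte Carlo planning. The theorem assumes deterministic dynamics, a rollout policy that ignores the state, and a separate model for each depth. That paper poses stochastic dynamics, general policies, better planners, and stable training as open problems. An extension to learned rewards keeps the same assumptions (Talvitie, 2018), and Jiang (2024) shows that a related multi-step loss can prefer a wrong model in a stochastic environment.

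It is well understood that errors compound slowly in a model that *already* forgets perturbations. This is the content of perturbation bounds for Markov chains (Mitrophanov, 2005; Rudolf and Schweizer, 2018) and of the Lipschitz analysis of Asadi et al. (2018). Singh et al. (2019) use contraction to regularize learned control systems. Linear dependence on the horizon is also known for imitating an expert that can recover (Ross et al., 2011), and for evaluating a policy in a model that matches its occupancy distribution (Xu et al., 2020). Our question is whether a no-regret learner can be made to obtain such a benefit for control merely because *some* model in its class can recover, without being told which states are errors.

This paper shows that it can. We introduce *twin rollouts*, which bound value error in every MDP and for every stationary policy (Section 2). Training on them gives the guarantee

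$$\frac{2\gamma cM}{1-\gamma}\ \inf_{P'\in\mathcal C}\ \tau(P')\,\delta(P'), \tag{3}$$

up to planning error and vanishing terms (Section 3). The *repair time* $\tau(P')$ always lies between $1$ and $1/(1-\gamma)$. It is at most $2$ for a model that repairs half of the errors it is shown. Section 4 proves that (3) is sharp and gives a problem where it is $O(M)$, although (2) is vacuous and one-step training can lose $\Omega(M/(1-\gamma))$.

### 1.1 Notation and background

The environment is a Markov decision process (MDP) with finite state and action sets, initial distribution $\mu$, discount $\gamma\in(0,1)$, and known rewards $R(s,a)\in[0,M]$. The state set may be arbitrarily large and may include states that only a model can produce. For $x=(s,a)$ we write the next-state distribution as $P_x$ or $P_s^a$. We write $pf$ for the expectation of $f$ under $p$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

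For a stationary policy $\pi$, let $V^\pi$ and $Q^\pi$ be its value functions and let $J(\pi)=\mu V^\pi$. Let $D^t_{\xi,\pi}$ be its state-action distribution at step $t$ when started from $\xi$, and let $D_{\mu,\pi}=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}D^t_{\mu,\pi}$. Hats denote the same quantities in a model $\hat P$. The model class $\mathcal C$ need not contain $P$. The agent can reset to $\mu$ and to a state-action exploration distribution $\nu$. Let $c^\pi_\nu=\sup_x D_{\mu,\pi}(x)/\nu(x)$, which is at least $1$.

A *planner* takes a model $\hat P$ and returns a function $\bar Q$. Let $\bar V(s)=\max_a\bar Q(s,a)$ and let $\hat\pi$ be greedy with respect to $\bar Q$. The planner enters our results only through a bound $\epsilon_{pl}$ on its Bellman residual in the model:

$$\big|\bar Q(s,a)-R(s,a)-\gamma\hat P_s^a\bar V\big|\le\epsilon_{pl}\quad\text{for all }s,a.$$

Write $M'=M+2\epsilon_{pl}$. One-ply Monte Carlo is one such planner, and an exact planner has $\epsilon_{pl}=0$.

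## 2 Bounding value error

Let $\Delta(x)=|P_x\bar V-\hat P_x\bar V|$ be the error in the value of one prediction. The following is a variant of the decomposition of Vemula et al. (2023). Proofs not given in the text are in the appendix.

**Lemma 1.** *Let $\xi=\frac12\nu+\frac12D_{\mu,\hat\pi}$. For any policy $\pi$,*

$$J(\pi)-J(\hat\pi)\le\frac{2\gamma c^\pi_\nu}{1-\gamma}\,\mathbb E_{x\sim\xi}[\Delta(x)]+\frac{2\epsilon_{pl}}{1-\gamma}.$$

### 2.1 One-step and hallucinated error

The one-step approach bounds $\Delta(x)$ by $\mathrm{TV}(P_x,\hat P_x)$ times the range of $\bar V$. This treats every mistake as permanent and leads to (1).

Hallucinated error gives credit for recovery, but (2) does not turn that credit into a better dependence on the horizon. A hallucinated rollout collects a fresh prediction error at each of its $T-1$ steps, and the whole sum is charged again at every decision.

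There is a second limitation. The term $\bar\epsilon_{mc}$ is at least $\frac2{1-\gamma}\|BV_T^\rho-V_T^\rho\|_\infty$, where $B$ is the Bellman operator and $V^\rho_T$ is the $T$-step value of the rollout policy $\rho$. Since

$$V^\pi-V^\rho\le V^\pi-V^\rho_T\le\tfrac1{1-\gamma}\|BV_T^\rho-V_T^\rho\|_\infty,$$

the bound (2) never certifies an improvement over $\rho$ itself. We therefore seek a measure that charges each mistake once, for as long as it lasts, and that applies to any planner.

### 2.2 Twin rollouts

A twin rollout from $x$ begins with a *split*. The split outputs a set of states $A_0$ and possibly a pair of states $(u_1,v_1)$, one predicted and one real. Throughout, a pair of equal states counts as no pair.

**The deterministic split.** If $P$ is deterministic, observe the next state $s'$ and draw $y\sim\hat P_x$. Output the pair $(y,s')$, and let $A_0$ contain every state except $s'$.

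In a stochastic environment this rule would confuse noise with error, which is the obstacle identified by Talvitie (2017, Proposition 5). We avoid it by cancelling predicted and real outcomes against one another according to their values.

**The sorted split.** Draw $K$ independent states from $P_x$ and $K$ from $\hat P_x$.

1. Among the sets $\{\bar V>\theta\}$ and $\{\bar V\le\theta\}$, let $A_0$ maximize the number of model samples it contains minus the number of environment samples it contains. Call the maximum $k$.
2. Call the sample with the larger average of $\bar V$ *high* and the other *low*. Order each by $\bar V$.
3. Draw $i$ uniformly from $\{1,\dots,K\}$. If $i\le k$, pair the $i$th largest high state with the $i$th smallest low state. Otherwise output no pair.

Let $\eta=0$ for the deterministic split and $\eta=3/\sqrt K$ for the sorted split.

**Lemma 2.** *For either split and every model $P'$,*

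$$\Delta(x)\le\mathbb E\big[\,|\bar V(u_1)-\bar V(v_1)|\ \mathbf 1\{\text{pair}\}\big], \tag{4}$$

$$\Pr[\text{pair}]\le \mathrm{TV}(P_x,P'_x)+\mathbb E\big[\hat P_x(A_0)-P'_x(A_0)\big]+\eta. \tag{5}$$

Thus the pairs account for the whole value error. If they occur more often than the error of $P'$ can explain, then $A_0$ is a witness in favor of $P'$. Neither statement depends on the number of states or on the entropy of $P_x$.

After the split, *both* states are rolled forward in the model. At the $t$th pair $(u_t,v_t)$, let $a_t$ be the greedy action of the member with the larger value $\bar V$, and let

$$A_t=\{w:\hat P_{u_t}^{a_t}(w)>\hat P_{v_t}^{a_t}(w)\}.$$

With probability $1-\gamma$, stop. Otherwise draw two states from a maximal coupling of $\hat P_{u_t}^{a_t}$ and $\hat P_{v_t}^{a_t}$. This is a joint distribution under which they differ with probability exactly $\mathrm{TV}(\hat P_{u_t}^{a_t},\hat P_{v_t}^{a_t})$; it can be sampled by rejection using the model's probabilities. If the states are equal, stop. If not, they form the next pair. Comparing two states under a common action follows the theory of bisimulation metrics (Ferns et al., 2004).

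Let $L\ge0$ be the number of pairs produced. The *twin error* at $x$ is $h(x)=\mathbb E[L]$.

### 2.3 A bound for general MDPs

Twin rollouts can also evaluate a given stationary policy $\pi$. Use $\hat V^\pi$ in place of $\bar V$, and advance each member $u$ with the kernel $\sum_a\pi(a\mid u)\hat P_u^a$. Call the resulting twin error $h^\pi$.

**Theorem 3.** *For any MDP, model, and planner,*

$$\Delta(x)\le M'h(x)\le\frac{M'}{1-\gamma}\big(\mathrm{TV}(P_x,\hat P_x)+\eta\big). \tag{6}$$

*For any stationary policy $\pi$ and state-action distribution $\xi$,*

$$\mathbb E_\xi|Q^\pi-\hat Q^\pi|\le M\sum_{t\ge1}\gamma^t\,\mathbb E_{D^t_{\xi,\pi}}[h^\pi]\le\frac M{1-\gamma}\sum_{t\ge1}\gamma^t\,\mathbb E_{x\sim D^t_{\xi,\pi}}\big[\mathrm{TV}(P_x,\hat P_x)+\eta\big].$$

Talvitie (2017, Theorem 8) placed hallucinated error between value error and the one-step bound for deterministic dynamics and blind policies. Twin error is a different quantity, and it lies between the two without those assumptions. The slack $\eta$ has the best possible order.

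**Proposition 4.** *Suppose that a nonnegative statistic is computed from the model, $K$ draws from $P_x$, and independent randomness. If its expectation satisfies (6) in place of $h(x)$ for every environment, then $\eta\ge1/(12\sqrt K)$.*

*Proof.* Let $x$ flip a coin of bias $q$. Heads leads to an absorbing state of reward $M$, and tails to one of reward $0$. Let the model's coin be fair and the planner exact. Let $m(q)$ be $1-\gamma$ times the expected statistic. Then (6) reads
$$|q-\tfrac12|\le m(q)\le|q-\tfrac12|+\eta.$$

Set $\varepsilon=K^{-1/2}$ and consider the biases $q_0=\frac12$, $q_1=\frac{1+\varepsilon}2$ and $q_2=\frac{(1+\varepsilon)^2}{2(1+\varepsilon^2)}$. Note that $0\le q_2-\frac12\le\varepsilon$. The probabilities $p_0,p_1,p_2$ of any sequence of $K$ flips under these biases satisfy $p_1^2=(1+\varepsilon^2)^Kp_0p_2$. By Cauchy–Schwarz,

$$\varepsilon^2/4\le m(q_1)^2\le(1+\varepsilon^2)^K\,m(q_0)\,m(q_2)\le e\,\eta(\varepsilon+\eta).$$

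This fails if $\eta\le\varepsilon/12$, because $13e/144<1/4$. ∎

## 3 Twin DAgger

A small twin error requires the model to split rarely and merge quickly. Algorithm 1 trains for both. It samples state-action pairs exactly as DAgger does, and it uses one model at all depths.

> **Algorithm 1: Twin DAgger**
>
> **Require:** exploration distribution $\nu$, online learner, planner, number of iterations $N$.
>
> For $n=1,\dots,N$:
> 1. Get a model $\hat P_n$ from the learner. Plan in it to obtain $\bar Q_n$ and $\hat\pi_n$.
> 2. Draw $x\sim\frac12\nu+\frac12D_{\mu,\hat\pi_n}$.
> 3. Run a twin rollout from $x$, using $\hat P_n$ and $\bar Q_n$.
> 4. Give the learner the loss
> $$\ell_n(P')=P'_x(A_0)+\gamma\sum_{t=1}^L\Big(P'^{\,a_t}_{u_t}(A_t)-P'^{\,a_t}_{v_t}(A_t)\Big).$$
>
> **Return** the policy $\bar\pi$ that picks one of $\hat\pi_1,\dots,\hat\pi_N$ uniformly and follows it.

The loss is linear in the one-step probabilities of $P'$, so the learner never needs to roll out or plan in a candidate model. In a deterministic environment, the first term is the usual prediction loss $1-P'_x(s')$ and step 3 uses one real transition. In a stochastic environment, step 3 uses $K$ transitions from the same $x$. Section 3.1 gives a version without repeated transitions.

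Let $\bar{\mathbb E}$ denote expectation over the run and over a uniformly random iteration $n$. Define

$$\bar h=\bar{\mathbb E}[L],\qquad\delta(P')=\bar{\mathbb E}\big[\mathrm{TV}(P_x,P'_x)\big],\qquad\bar\epsilon_{rgt}=\sup_{P'\in\mathcal C}\bar{\mathbb E}\big[\ell_n(\hat P_n)-\ell_n(P')\big].$$

The *repair rate* $\kappa(P')\in[0,1]$ is the average probability with which $P'$ would merge a training pair in one step. It is defined by

$$\bar{\mathbb E}\Big[\sum_{t=1}^L\mathrm{TV}\big(P'^{\,a_t}_{u_t},P'^{\,a_t}_{v_t}\big)\Big]=\big(1-\kappa(P')\big)\,\bar h,$$

with $\kappa(P')=1$ if $\bar h=0$. The *repair time* is

$$\tau(P')=\frac1{1-\gamma+\gamma\kappa(P')}.$$

These quantities are defined for every model. They involve only pairs that descend from a common state under common actions, so a small repair time does not require the environment or the model to mix.

**Lemma 5.** *In Twin DAgger, for every $P'\in\mathcal C$,*

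$$\bar h\le\tau(P')\big(\delta(P')+\bar\epsilon_{rgt}+\eta\big).$$

The left side concerns the learned models, while $\tau$ and $\delta$ concern the comparator. The reason for the transfer is that the learner pays for each pair it creates, whereas $P'$ pays only for the pairs it fails to merge. Longer rollouts would therefore produce regret.

**Theorem 6.** *In any MDP and with any planner, Twin DAgger satisfies, for every policy $\pi$,*

$$J(\pi)-J(\bar\pi)\le\frac{2\gamma c^\pi_\nu M'}{1-\gamma}\ \inf_{P'\in\mathcal C}\ \tau(P')\big(\delta(P')+\bar\epsilon_{rgt}+\eta\big)+\frac{2\epsilon_{pl}}{1-\gamma},$$

*where $J(\bar\pi)$ is averaged over the run. If $\mathcal C$ is finite, the learner that outputs an exponentially weighted mixture of its models achieves*

$$\bar\epsilon_{rgt}\le\frac3{1-\gamma}\sqrt{\frac{\ln|\mathcal C|}N}.$$

To compare this with (2), take a deterministic environment and an exact planner. Suppose that some $P'$ predicts the true next state with probability at least $1-\varepsilon$ from every input it is shown, real or hallucinated. Then $\delta(P')\le\varepsilon$. Both members of a pair follow the same action sequence and so have the same true next state, which gives $\kappa(P')\ge1-\varepsilon$. The model terms of (2) and of Theorem 6 become

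$$\frac{8cM(T-1)\,\varepsilon}{1-\gamma}\qquad\text{and}\qquad\frac{2\gamma cM\,\varepsilon}{(1-\gamma)(1-\gamma\varepsilon)}.$$

The factor $T$ has disappeared. Much less than accurate correction is needed for this: a success probability of one half on hallucinated inputs already gives $\tau\le2$.

To compare with (1), note that $\tau\le1/(1-\gamma)$ always holds. With an exact planner and no repair at all, Theorem 6 reproduces the coefficient of $\delta$ in (1). If $\mathcal C$ contains a perfect model, the entire model term vanishes as the regret and $\eta$ vanish. Thus the feedback that led Talvitie (2017, Section 4.1) to unroll the model cannot prevent this convergence.

Two qualifications apply. As in (1) and (2), the benchmark is measured on the algorithm's own training distribution; Section 4.1 explains why. Also, $\epsilon_{pl}$ is a uniform residual, which asks more of an approximate planner than the averaged conditions of Ross and Bagnell (2012) and Vemula et al. (2023).

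### 3.1 One transition per iteration

With log loss, no transition needs to be repeated. Split by drawing $s'\sim P_x$ and $y\sim(\hat P_n)_x$ independently and pairing them. For a parameter $\lambda>0$, use the convex loss

$$\ell_n(P')=-\ln P'_x(s')+\lambda\gamma\sum_{t=1}^Lt\,\Big(P'^{\,a_t}_{u_t}(A_t)-P'^{\,a_t}_{v_t}(A_t)\Big).$$

Exponential weights again has vanishing regret for finite classes (see the appendix).

**Theorem 7.** *Fix $\varepsilon>0$ and $\kappa\in[0,1]$. Let $\tau=1/(1-\gamma+\gamma\kappa)$ and $\lambda=\varepsilon/\tau$. Suppose that some $P'\in\mathcal C$ has $\mathrm{TV}(P'^{\,a_t}_{u_t},P'^{\,a_t}_{v_t})\le1-\kappa$ on every pair that can occur, and that $\bar{\mathbb E}[\mathrm{KL}(P_x\|P'_x)]+\bar\epsilon_{rgt}\le\varepsilon$. Then for every policy $\pi$,*

$$J(\pi)-J(\bar\pi)\le\frac{4\gamma c^\pi_\nu M'\,\tau\sqrt{2\varepsilon}}{1-\gamma}+\frac{2\epsilon_{pl}}{1-\gamma}.$$

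*Moreover, the learned models have average KL error at most $2\varepsilon$.*

By the last statement, bounds that depend only on KL error remain available. Unlike Theorem 6, this version requires tuning $\lambda$.

### 3.2 Differences that should persist

Some differences between states ought never to merge, such as the positions reached by a random walk. Others may shrink gradually. Prior knowledge of this kind can be expressed as a metric $d$ on states.

Let $W_d(p,q)$ be the least expected distance under a coupling of $p$ and $q$. By Kantorovich–Rubinstein duality (Villani, 2009), it equals the maximum of $pf-qf$ over functions $f$ that are $1$-Lipschitz for $d$.

Let $\tilde P_x$ be the empirical distribution of $K$ real transitions. Draw the first pair from an optimal coupling of $(\hat P_n)_x$ and $\tilde P_x$, and use optimal couplings in place of maximal ones thereafter. Let $f_0,f_1,\dots$ be the corresponding maximizing functions, and use the loss

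$$\ell_n(P')=P'_xf_0+\gamma\sum_{t=1}^L\big(P'^{\,a_t}_{u_t}f_t-P'^{\,a_t}_{v_t}f_t\big).$$

**Theorem 8.** *Suppose that some $P'\in\mathcal C$ satisfies*

$$|R(u,a)-R(v,a)|+2\epsilon_{pl}+\gamma W_d(P'^{\,a}_u,P'^{\,a}_v)\le d(u,v)$$

*for every triple $(u,v,a)$ that can occur in a twin rollout. Then for every policy $\pi$,*

$$J(\pi)-J(\bar\pi)\le\frac{2\gamma c^\pi_\nu}{1-\gamma}\Big(\bar{\mathbb E}[W_d(P_x,P'_x)]+\bar\epsilon_{rgt}+\eta_d\Big)+\frac{2\epsilon_{pl}}{1-\gamma},$$

*where $\eta_d=\bar{\mathbb E}[W_d(P_x,\tilde P_x)]$. If each $P_x$ has at most $b$ outcomes, then $\eta_d\le\frac12(\max d)\sqrt{(b-1)/K}$.*

Only the comparator must satisfy the condition. The learned models and the environment need not.

## 4 Illustration

A single example shows both the gain and its limits. From the initial state, which has reward $0$, the agent moves to one of two absorbing states. The state $s_+$ has reward $M$, and $s_-$ has reward $(1-\beta)M$. The optimal policy $\pi^*$ chooses $s_+$, and choosing $s_-$ loses $\gamma\beta M/(1-\gamma)$.

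For $0<p\le\kappa\le1$, let $P^\kappa$ be the following model. It is correct except that from $s_+$ it moves, with probability $p$, to a spurious state $z$ of reward $0$. From $z$ it returns to $s_+$ with probability $\kappa-p$ and otherwise stays at $z$.

The only pair that can occur is $\{s_+,z\}$, and the two predictions from this pair are at total variation distance $1-\kappa$. Hence $P^\kappa$ has repair rate $\kappa$. Starting from $s_+$, it is at $z$ after $t$ steps with probability $p(1-(1-\kappa)^t)/\kappa$. Summing over $t$ gives

$$\hat V(s_+)=\frac M{1-\gamma}\big(1-\gamma p\,\tau(P^\kappa)\big).$$

We use an exact planner and the deterministic split. The plan chooses $s_-$ if $\beta<\gamma p\,\tau(P^\kappa)$ and chooses $s_+$ if $\beta>\gamma p\,\tau(P^\kappa)$.

**Proposition 9.** *For every $\gamma\in(0,1)$, mismatch $c\ge1$, and repair rate $\kappa\in(0,1]$, the ratio of the two sides in Theorem 6 can be arbitrarily close to $1$.*

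*Proof.* Let $\mathcal C=\{P^\kappa\}$, so that the regret is zero, and let $\beta<\gamma p\tau$. Let $\nu$ give weight $1/c$ to $D_{\mu,\pi^*}$ and the rest to $s_-$. Then $c^{\pi^*}_\nu=c$. The plan never visits $s_+$, so $\delta=\gamma p/(2c)$. The bound is $\gamma^2p\tau M/(1-\gamma)$ and the loss is $\gamma\beta M/(1-\gamma)$. Let $\beta$ increase to $\gamma p\tau$. ∎

Since this class has only one model, every method that plans exactly in a model from the class suffers the same loss.

For the rest of the section, take $\gamma>\frac12$, $p=1-\gamma$, $\beta=\frac14$ and $\nu=D_{\mu,\pi^*}$.

**Proposition 10.** *Let $\mathcal C=\{P^1,P^p\}$.*

1. *Twin DAgger loses at most $2M+2M\bar\epsilon_{rgt}/(1-\gamma)$ when $\bar\epsilon_{rgt}\ge0$, and at most $2M$ otherwise.*
2. *For any losses that depend on a candidate model only through its predictions at environment states, there is a learner with zero regret whose plans all lose $\gamma M/(4(1-\gamma))$.*
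3. *For every depth $T$ and rollout policy, the bound (2) without its regret terms is at least $2\gamma M/(1-\gamma)$.*

*Proof.* The first claim is Theorem 6 with $\tau(P^1)=1$ and $\delta(P^1)\le p$.

For the second, the two models agree at all environment states, so the learner may always return $P^p$. Since $\gamma p\,\tau(P^p)=\gamma/(1+\gamma)>\frac14$, the plan chooses $s_-$.

For the third, H-DAgger-MC starts a rollout from $\nu$ with probability $\frac14$, and hence from $s_+$ with probability at least $\gamma/4$. Along such a rollout both models err with probability at least $p$ at every depth. Thus $\bar\epsilon^{\,t}_{mdl}\ge\gamma p/4$. The residual $BV^\rho_T-V^\rho_T$ equals $\gamma^TM$ at $s_+$. The bound is therefore at least

$$\frac{2\gamma M}{1-\gamma}\big[(T-1)(1-\gamma)+\gamma^{T-1}\big],$$

and the bracket is at least $1$ by Bernoulli's inequality. ∎

The third claim concerns the guarantee for H-DAgger-MC, not its actual behavior in this example.

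### 4.1 Whose errors must be repaired

The repair rate measures how well $P'$ repairs the *learner's* errors. One might hope to compete with a model that repairs only its own. No black-box reduction of the present kind can do so.

**Proposition 11.** *Consider an algorithm that accesses the class only by receiving models from a learner and sending it $N\ge2$ losses. Suppose each loss has the form $\sum_iw_iP'_{x_i}(A_i)$ with $\mathbb E(\sum_i|w_i|)^2\le\Lambda^2$. There is a class of $N+1$ models, and a learner with*

$$\bar\epsilon_{rgt}\le\Lambda\sqrt{\ln N/(2N)}+\Lambda/N,$$

*such that the exact plan of every returned model loses $\gamma M/(4(1-\gamma))$. Yet one model in the class has an optimal plan, and its own twin rollouts have length at most one.*

*Proof.* Use $N$ spurious states $z_1,\dots,z_N$. Let the model $F_j$ move from $s_+$ to $z_j$ with probability $p$, and let it treat every spurious state as absorbing. Let $G_j$ agree with $F_j$, except that it moves from $z_j$ to $s_+$ with probability $1-p$. On its own rollouts $G_j$ behaves like $P^1$. Its plan is optimal because $\gamma p<\frac14$.

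Let the learner run exponential weights on $F_1,\dots,F_N$. By (9) in the appendix, its average regret against these models is at most $\Lambda\sqrt{\ln N/(2N)}$. Each mixture gives $s_+$ the same value as $P^p$ does, so its plan chooses $s_-$.

The models $F_j$ and $G_j$ differ only at input $z_j$. Hence $\sum_j|\ell_n(F_j)-\ell_n(G_j)|\le\sum_i|w_i|$, and some $j$ has $\bar{\mathbb E}|\ell_n(F_j)-\ell_n(G_j)|\le\Lambda/N$. Adding this $G_j$ to the class leaves the run unchanged and raises the regret by at most $\Lambda/N$. ∎

## 5 Conclusions and future work

Self-correction can improve the order of an MBRL guarantee. Training a model to merge twin rollouts replaces one factor of the horizon by the repair time of a comparator. The result holds for stochastic dynamics, general planners, and a single model, and its model-error term cannot be improved.

Several questions remain. When legitimate noise has lasting effects, the sorted split may pair states that no accurate model should merge. The repair rate can then be small, and Theorem 6 falls back toward (1). Theorem 8 addresses this case when a suitable metric is known, and it would be useful to learn that metric. We have not optimized the total number of real transitions. Finally, the results here are theoretical, and the behavior of the twin loss with large nonconvex model classes remains to be tested.

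## References

Asadi, K., Misra, D., and Littman, M. L. (2018). Lipschitz continuity in model-based reinforcement learning. *ICML*.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Farahmand, A., Barreto, A., and Nikovski, D. (2017). Value-aware loss function for model-based reinforcement learning. *AISTATS*.

Ferns, N., Panangaden, P., and Precup, D. (2004). Metrics for finite Markov decision processes. *UAI*.

Jiang, N. (2024). A note on loss functions and error compounding in model-based reinforcement learning. arXiv:2404.09946.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

Mitrophanov, A. Y. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability* 42.

Ross, S. and Bagnell, J. A. (2012). Agnostic system identification for model-based reinforcement learning. *ICML*.

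Ross, S., Gordon, G. J., and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.

Rudolf, D. and Schweizer, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24.

Singh, S., Richards, S. M., Sindhwani, V., Slotine, J.-J. E., and Pavone, M. (2019). Learning stabilizable nonlinear dynamics with contraction-based regularization. arXiv:1907.13122.

Talvitie, E. (2014). Model regularization for stable sample rollouts. *UAI*.

Talvitie, E. (2017). Self-correcting models for model-based reinforcement learning. *AAAI*. arXiv:1612.06018.

Talvitie, E. (2018). Learning the reward function for a misspecified model. *ICML*.

Vemula, A., Song, Y., Singh, A., Bagnell, J. A., and Choudhury, S. (2023). The virtues of laziness in model-based RL: A unified objective and algorithms. *ICML*.

Venkatraman, A., Hebert, M., and Bagnell, J. A. (2015). Improving multi-step prediction of learned time series models. *AAAI*.

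Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Xu, T., Li, Z., and Yu, Y. (2020). Error bounds of imitating policies and environments. *NeurIPS*.

## Appendix: Proofs

In every version of the twin rollout, $\Pr[L\ge t+1]\le\gamma\Pr[L\ge t]$. All moments of $L$ are therefore finite, which justifies the rearrangements of sums below.

### Proof of Lemma 1

For any policy $\pi'$, telescoping along its trajectories gives

$$(1-\gamma)\big(J(\pi')-\mu\bar V\big)=\mathbb E_{(s,a)\sim D_{\mu,\pi'}}\big[R(s,a)+\gamma P_s^a\bar V-\bar V(s)\big].$$

The integrand is within $\epsilon_{pl}+\gamma\Delta(s,a)$ of $\bar Q(s,a)-\bar V(s)$. The latter is never positive, and it is zero when $a=\hat\pi(s)$. Subtracting the identities for $\pi$ and $\hat\pi$,

$$(1-\gamma)\big(J(\pi)-J(\hat\pi)\big)\le2\epsilon_{pl}+\gamma\,\mathbb E_{D_{\mu,\pi}}[\Delta]+\gamma\,\mathbb E_{D_{\mu,\hat\pi}}[\Delta].$$

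Finally, $D_{\mu,\pi}+D_{\mu,\hat\pi}\le2c^\pi_\nu\,\xi$ pointwise. ∎

### Proof of Lemma 2

For the deterministic split, (4) is Jensen's inequality. Both sides of (5) equal $1-\hat P_x(s')$, because $\mathrm{TV}(P_x,P'_x)=1-P'_x(s')=P'_x(A_0)$.

For the sorted split, let $y_1\le\dots\le y_K$ be the values of the high sample and $w_1\le\dots\le w_K$ those of the low sample. The candidate sets are closed under complement, so

$$k=\max_\theta\big|\#\{i:y_i>\theta\}-\#\{i:w_i>\theta\}\big|.$$

We claim that $y_i\le w_{i+k}$ for all $i\le K-k$. Otherwise take $\theta=w_{i+k}$. At least $K-i+1$ high values exceed $\theta$, and at most $K-i-k$ low values do. The difference is at least $k+1$, a contradiction.

Cancelling these $K-k$ terms gives

$$\frac1K\sum_{i=1}^K(y_i-w_i)\le\frac1K\sum_{i=1}^k\big(y_{K+1-i}-w_i\big).$$

The left side is the absolute difference of the two sample means, so its expectation is at least $\Delta(x)$. The right side is at most the conditional expectation of $|\bar V(u_1)-\bar V(v_1)|\mathbf 1\{\text{pair}\}$ given the samples. This proves (4).

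For (5), let $Z$ and $\hat Z$ be the largest deviations of the two empirical distribution functions of $\bar V$ from the true ones. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr[Z>z]\le2e^{-2Kz^2}$, and likewise for $\hat Z$. Integrating gives $\mathbb E[Z+\hat Z]\le3/\sqrt K$. Since $A_0$ is a threshold set,

$$\frac kK\le\hat P_x(A_0)-P_x(A_0)+Z+\hat Z\le\hat P_x(A_0)-P'_x(A_0)+\mathrm{TV}(P_x,P'_x)+Z+\hat Z.$$

Take expectations and use $\Pr[\text{pair}]\le\mathbb E[k]/K$. ∎

### Proof of Theorem 3

Let $g_t=|R(u_t,a_t)-R(v_t,a_t)|+2\epsilon_{pl}$, so that $g_t\le M'$. Suppose that $\bar V(u_t)\ge\bar V(v_t)$ and that $a_t$ is greedy at $u_t$; the other case is symmetric. For any coupling $(u',v')$ of the two predictions,

$$|\bar V(u_t)-\bar V(v_t)|\le\bar Q(u_t,a_t)-\bar Q(v_t,a_t)\le g_t+\gamma\,\mathbb E|\bar V(u')-\bar V(v')|.$$

Condition on the first pair and set $r_t=\mathbb E[\,|\bar V(u_t)-\bar V(v_t)|\mathbf 1\{L\ge t\}]$. The rollout attempts another step with probability $\gamma$, and equal states contribute zero. Hence

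$$r_t\le\mathbb E[g_t\mathbf 1\{L\ge t\}]+r_{t+1}.$$

Since $\bar V$ is bounded, $r_t\to0$. Summing over $t$,

$$|\bar V(u_1)-\bar V(v_1)|\le\mathbb E\Big[\sum_{t=1}^Lg_t\ \Big|\ u_1,v_1\Big]\le M'\,\mathbb E[L\mid u_1,v_1]. \tag{7}$$

This holds whichever couplings are used. Together with (4), it gives $\Delta(x)\le M'h(x)$.

Next, $h(x)\le\Pr[\text{pair}]/(1-\gamma)$. Applying (5) with $P'=\hat P$ gives the second inequality of (6).

For a fixed policy $\pi$, the Bellman equation for $\hat V^\pi$ gives the same recursion with $M$ in place of $g_t$. Therefore

$$|(P_x-\hat P_x)\hat V^\pi|\le Mh^\pi(x)\le\frac M{1-\gamma}\big(\mathrm{TV}(P_x,\hat P_x)+\eta\big).$$

Unrolling the identity $Q^\pi(x)-\hat Q^\pi(x)=\gamma(P_x-\hat P_x)\hat V^\pi+\gamma P_x(V^\pi-\hat V^\pi)$ yields

$$\mathbb E_\xi|Q^\pi-\hat Q^\pi|\le\sum_{t\ge1}\gamma^t\,\mathbb E_{x\sim D^t_{\xi,\pi}}|(P_x-\hat P_x)\hat V^\pi|.$$

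Combining the last two displays completes the proof. ∎

### Proof of Lemma 5

For a model $F$, write $T_t(F)=F^{a_t}_{u_t}(A_t)-F^{a_t}_{v_t}(A_t)$. We always have $T_t(F)\le\mathrm{TV}(F^{a_t}_{u_t},F^{a_t}_{v_t})$, with equality for $F=\hat P_n$ by the choice of $A_t$.

Given the history up to the $t$th pair, another pair follows with probability exactly $\gamma T_t(\hat P_n)$. Thus

$$\bar{\mathbb E}[\mathbf 1\{L\ge t+1\}]=\gamma\,\bar{\mathbb E}\big[T_t(\hat P_n)\mathbf 1\{L\ge t\}\big]. \tag{8}$$

Sum (8) over $t\ge1$. Then bound the probability of a first pair by (5), applied conditionally on $\hat P_n$, $\bar Q_n$ and $x$. This gives

$$\begin{aligned}
\bar h&\le\delta(P')+\eta+\bar{\mathbb E}\Big[(\hat P_n)_x(A_0)-P'_x(A_0)+\gamma\sum_{t=1}^LT_t(\hat P_n)\Big]\\
&=\delta(P')+\eta+\bar{\mathbb E}\big[\ell_n(\hat P_n)-\ell_n(P')\big]+\gamma\,\bar{\mathbb E}\Big[\sum_{t=1}^LT_t(P')\Big]\\
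&\le\delta(P')+\eta+\bar\epsilon_{rgt}+\gamma\big(1-\kappa(P')\big)\bar h.
\end{aligned}$$

Since $\bar h$ is finite and $1-\gamma(1-\kappa(P'))=1/\tau(P')$, rearranging proves the lemma. ∎

### Proof of Theorem 6

Apply Lemma 1 at each iteration and average. Theorem 3 gives $\bar{\mathbb E}[\Delta(x)]\le M'\bar h$, and Lemma 5 then gives the performance bound.

For the regret, give each $F\in\mathcal C$ a weight $w_n(F)$ proportional to $\exp(-\alpha\sum_{m<n}\ell_m(F))$, and output $\hat P_n=\sum_Fw_n(F)F$. Let $\omega_n$ be the length of an interval containing all values of $\ell_n$. By linearity and Hoeffding's lemma,

$$\sum_Fw_n(F)e^{-\alpha\ell_n(F)}\le\exp\big(-\alpha\ell_n(\hat P_n)+\alpha^2\omega_n^2/8\big).$$

For each $P'\in\mathcal C$, the product of the left sides over $n$ is at least $|\mathcal C|^{-1}\exp(-\alpha\sum_n\ell_n(P'))$. This gives the standard bound (Cesa-Bianchi and Lugosi, 2006), valid on every run:

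$$\sum_{n=1}^N\big(\ell_n(\hat P_n)-\ell_n(P')\big)\le\frac{\ln|\mathcal C|}\alpha+\frac\alpha8\sum_{n=1}^N\omega_n^2. \tag{9}$$

Here we may take $\omega_n=1+2L$. The length $L$ is stochastically dominated by a geometric variable $G\ge1$ with $\mathbb E[G^2]=(1+\gamma)/(1-\gamma)^2$. Hence $\mathbb E[\omega_n^2]\le9\,\mathbb E[G^2]\le18/(1-\gamma)^2$. Take expectations in (9), divide by $N$, and choose $\alpha=\frac23(1-\gamma)\sqrt{\ln|\mathcal C|/N}$. ∎

### Proof of Theorem 7

Let $\mathcal K=\bar{\mathbb E}[\mathrm{KL}(P_x\|(\hat P_n)_x)]$, let $S=\bar{\mathbb E}[L^2]$, and let $e_t=\bar{\mathbb E}[\mathbf 1\{L\ge t\}]$. By (8) and the assumption on $P'$,

$$\begin{aligned}
\gamma\,\bar{\mathbb E}\Big[\sum_{t=1}^Lt\big(T_t(\hat P_n)-T_t(P')\big)\Big]&\ge\sum_{t\ge1}t\big(e_{t+1}-(1-1/\tau)e_t\big)=\sum_{t\ge1}\Big(\frac t\tau-1\Big)e_t\\
&\ge\bar{\mathbb E}\Big[\frac{L^2}{2\tau}-L\Big]\ge\frac S{4\tau}-\tau.
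\end{aligned}$$

The last step uses $(L-2\tau)^2\ge0$. The expected difference of the log losses is $\mathcal K-\bar{\mathbb E}[\mathrm{KL}(P_x\|P'_x)]$. The definition of regret therefore gives

$$\mathcal K+\frac{\lambda S}{4\tau}\le\varepsilon+\lambda\tau=2\varepsilon.$$

In particular, $\mathcal K\le2\varepsilon$. By the AM–GM inequality the left side is at least $\sqrt{\varepsilon\mathcal KS}/\tau$. Hence $\sqrt{\mathcal KS}\le2\tau\sqrt\varepsilon$.

Now fix an iteration and a state-action pair $x$. Write $p=P_x$, $q=(\hat P_n)_x$ and $m=(p\bar V+q\bar V)/2$. Cauchy–Schwarz, with sums over states where $p+q>0$, gives

$$\Delta(x)^2\le\Big(\sum\frac{(p-q)^2}{p+q}\Big)\Big(\sum(p+q)(\bar V-m)^2\Big).$$

The first factor is at most $2\sum(\sqrt p-\sqrt q)^2\le2\,\mathrm{KL}(p\|q)$. The second equals

$$\mathrm{Var}_p\bar V+\mathrm{Var}_q\bar V+\tfrac12\Delta(x)^2,$$

which is at most $\mathbb E(\bar V(s')-\bar V(y))^2$ for independent $s'\sim p$ and $y\sim q$. By (7) and Jensen's inequality, this is at most $M'^2$ times the conditional expectation of $L^2$. A second use of Cauchy–Schwarz gives

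$$\bar{\mathbb E}[\Delta(x)]\le M'\sqrt{2\mathcal KS}\le2M'\tau\sqrt{2\varepsilon}.$$

Lemma 1 completes the proof. ∎

*Regret for finite classes.* Let $l_n$ be the linear part of the loss. Its range has length $\omega_n\le\lambda L(L+1)$. For $\alpha\le\frac12$, Hölder's inequality and Hoeffding's lemma give

$$\sum_Fw_n(F)e^{-\alpha\ell_n(F)}\le(\hat P_n)_x(s')^\alpha\Big(\sum_Fw_n(F)e^{-\frac{\alpha}{1-\alpha}l_n(F)}\Big)^{1-\alpha}\le e^{-\alpha\ell_n(\hat P_n)+\alpha^2\omega_n^2/4}.$$

So (9) holds with $4$ in place of $8$. Since $\mathbb E[\omega_n^2]$ is bounded uniformly in $n$, the choice $\alpha=N^{-1/2}$ gives vanishing average regret.

### Proof of Theorem 8

The couplings are optimal, the functions $f_t$ attain the dual maxima, and equal states have distance zero. Therefore

$$\bar{\mathbb E}\Big[\sum_{t=1}^Ld(u_t,v_t)\Big]=\bar{\mathbb E}\Big[W_d\big((\hat P_n)_x,\tilde P_x\big)+\gamma\sum_{t=1}^LW_d\big((\hat P_n)^{a_t}_{u_t},(\hat P_n)^{a_t}_{v_t}\big)\Big]=\bar{\mathbb E}\big[\ell_n(\hat P_n)-\tilde P_xf_0\big].$$

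Replace $\hat P_n$ by $P'$ in the loss, at a cost of $\bar\epsilon_{rgt}$. Each $f_t$ is $1$-Lipschitz, so the assumption on $P'$ bounds the last expression by

$$\bar\epsilon_{rgt}+\bar{\mathbb E}\big[W_d(P'_x,\tilde P_x)\big]+\bar{\mathbb E}\Big[\sum_{t=1}^L\big(d(u_t,v_t)-g_t\big)\Big].$$

The sums of distances cancel. By the triangle inequality,

$$\bar{\mathbb E}\Big[\sum_{t=1}^Lg_t\Big]\le\bar{\mathbb E}[W_d(P_x,P'_x)]+\bar\epsilon_{rgt}+\eta_d.$$

After averaging over the $K$ samples, the two states drawn in the split have marginals $(\hat P_n)_x$ and $P_x$. So (4) holds for this split, and (7) gives $\bar{\mathbb E}[\Delta(x)]\le\bar{\mathbb E}[\sum_{t\le L}g_t]$. Lemma 1 now gives the performance bound.

Finally, $W_d\le(\max d)\,\mathrm{TV}$. If $P_x$ has probabilities $p_1,\dots,p_b$, then

$$\mathbb E\,\mathrm{TV}(P_x,\tilde P_x)\le\frac12\sum_{i=1}^b\sqrt{\frac{p_i(1-p_i)}K}\le\frac12\sqrt{\frac{b-1}K}.\qquad∎$$
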